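# The Global Geometry of Distributed Low-rank Matrix Recovery without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** To recover a low-rank matrix over a network, one can factorize it as $UV^\top$, give each node a block of columns and its own copy of $U$, and penalize disagreement between the copies. Existing landscape guarantees for this objective are transferred from the centralized problem, and so they need conditions such as restricted isometry. We show that the distributed landscape is governed by the individual nodes instead. For arbitrary linear measurements and data, and almost every weighting matrix for each node's residuals, the second-order critical points are exactly the consensus points that are second-order critical for every node separately. We then show that generic distributed matrix sensing has no spurious local minima once two nodes have more measurements than private unknowns. This covers exact recovery from one measurement more than the number of degrees of freedom. With one column per node, distributed completion of a generic low-rank matrix has no spurious local minima for any sampling pattern. The results hold on every connected network, including instances whose centralized objective has spurious minima. They concern critical points and do not exclude unbounded trajectories.

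## I. Introduction

Many methods for low-rank matrix recovery replace a cost $f(X)$ on $n\times m$ matrices by $g(U,V)=f(UV^\top)$, where both factors have $r$ columns [3]. The landscape of $g$ is called *benign* if each critical point is a global minimum or a strict saddle.

Centralized guarantees of this kind need well-behaved measurements. In matrix sensing, the usual hypothesis is that the Hessian of $f$ lies between $\alpha$ and $\beta$ on low-rank matrices [4], [5]. The sharp worst-case condition is $\beta/\alpha<3$, that is, a restricted isometry constant below $1/2$ [6], [7]. Recent extensions treat nuclear norm regularization [8] and rank-one measurements [9]. In matrix completion, the standard guarantees use random sampling, incoherence and a regularizer [5], [10]. For general patterns, the symmetric formulation can have exponentially many spurious minima [11].

### A. Where Does the Distributed Geometry Come From?

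Zhu et al. [2] split the columns among $J$ nodes and coupled local copies of $U$ by a quadratic penalty. They proved that the copies agree at every critical point, and that strict saddles of the centralized problem remain strict. Li et al. [1] showed that the centralized problem is benign without a balancing regularizer when $\beta/\alpha\le 3/2$, and deduced the same for the distributed problem. A similar transfer for equality constraints appears in [12].

Such arguments cannot reach an instance whose centralized landscape is bad. The hypothesis of [1] is also very strong in a network. Restricted to one block of columns, it implies that the node holding that block could recover it with no communication.

### B. Can Restricted Isometry Be Dropped?

We ask whether distributing a problem can *remove* its spurious minima. It can, and it typically removes all of them.

1. For arbitrary measurements and generic weighting matrices, the distributed problem has exactly the second-order critical points that all nodes have in common (Theorem III.1). It is therefore benign whenever each node holds at most $r$ columns.
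2. For generic sensing operators and blocks of any size, it is benign as soon as two nodes with nonzero blocks have more measurements than private unknowns (Theorem III.2).
3. For completion of a generic matrix with one column per node, it is benign for every sampling pattern. With generic entry weights, it suffices that no node sees more than $r$ entries of any row (Theorem III.3).

The numbers "two" and "$r$" are optimal. Genericity has been used before to exclude spurious minima of factorized semidefinite programs, at a width of order the square root of the number of constraints [14]. Here the width can equal the true rank.

A small case shows the effect.

**Example I.1 (A $2\times2$ matrix).** Let $r=1$ and
$$f(X)=\tfrac{\omega}{2}\big[(X_{11}-1)^2+(X_{22}-1)^2\big]+\tfrac12\big[(X_{12}-1)^2+(X_{21}-1)^2\big],$$
with $\beta/\alpha=\omega>3$. Weights of this form are a known source of local minima [15].

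Put $t=(\omega-1)/(\omega+1)$ and $u=v=\sqrt t\,(1,-1)^\top$. Then $\nabla f(uv^\top)=-(1+t)\mathbf 1\mathbf 1^\top$, so $(u,v)$ is critical. The Hessian of $g$ in the direction $(a\mathbf 1+cu,\ b\mathbf 1)$ equals
$$\frac{2\omega(\omega-3)}{\omega+1}(a+b)^2+2(1+2t)(a-b)^2+2t^2(\omega+1)c^2 .$$
Hence $uv^\top$ is a nondegenerate spurious local minimum among rank-one matrices.

Now give one column to each of two nodes. By Lemma III.1 below, the nodes share the same $u$ at a critical point, and each is stationary on its own. So node 1 either fits its column, or has $v_1=0$ and $u\perp(\omega,1)$. Likewise node 2 either fits, or has $v_2=0$ and $u\perp(1,\omega)$. If one node fits, then $u$ is a nonzero multiple of $\mathbf 1$ and both fit. Otherwise $u=v=0$, which is a strict saddle. The distributed landscape is benign however large $\omega$ is.

Section II sets up the problem, and Section III states and proves the results. Section IV gives examples that mark their limits. Section V concludes.

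## II. Problem Formulation

Write $X=[X_1\ \cdots\ X_J]$ with $X_j\in\mathbb R^{n\times m_j}$ and $\sum_jm_j=m$. Node $j$ holds a linear map $\mathcal A_j:\mathbb R^{n\times m_j}\to\mathbb R^{p_j}$, data $y_j$, and the cost
$$f_j(X_j)=\psi_j\big(M_j(\mathcal A_j(X_j)-y_j)\big).\tag{II.1}$$
Here $\psi_j$ is convex and $C^\infty$, vanishes at $0$, and is positive elsewhere. The *weighting matrix* $M_j\in\mathbb R^{p_j\times p_j}$ is invertible, so it does not affect which matrices fit the data. Ordinary least squares is the case $\psi_j=\frac12\|\cdot\|^2$, $M_j=I$. The data are *consistent* if $y_j=\mathcal A_j(X_j^\star)$ for all $j$, for some $X^\star$ of rank at most $r$.

Let $U\in\mathbb R^{n\times r}$ and $V_j\in\mathbb R^{m_j\times r}$, and let $V$ be the vertical stack of the $V_j$. The *local* objective of node $j$ is $g_j(U,V_j)=f_j(UV_j^\top)$, and the *centralized* objective is $g=\sum_jg_j$. The *distributed* objective of [1], [2] is
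$$G(\{U^j\},\{V_j\})=\sum_{j=1}^Jg_j(U^j,V_j)+P,\qquad P=\sum_{(i,j)\in\mathcal G}w_{ij}\|U^i-U^j\|_F^2,\tag{II.2}$$
where $\mathcal G$ is a connected network and $w_{ij}>0$.

A *consensus point* has $U^1=\cdots=U^J=U$, and we identify it with $x=(U,V_1,\dots,V_J)$. A *second-order critical point* (SOCP) has zero gradient and positive semidefinite Hessian. Thus $G$ is benign exactly when all its SOCPs are global minima.

"Almost every" refers to Lebesgue measure. In particular, a statement for almost every weighting holds almost surely after an arbitrarily small Gaussian perturbation of given weights. All our exceptional sets are independent of $\mathcal G$ and of the $w_{ij}$.

Directions at $x$ are written $\xi=(\xi_0,\xi_1,\dots,\xi_J)$, with slot $0$ belonging to $U$. Let $[A;B]_j$ denote the direction with $A$ in slot $0$, $B$ in slot $j$, and zeros elsewhere. At $x$ define
$$e_j=\mathcal A_j(UV_j^\top)-y_j,\qquad s_j=M_j^\top\nabla\psi_j(M_je_j),\qquad C_j=M_j^\top\nabla^2\psi_j(M_je_j)M_j\succeq0,$$
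and let $E_j=\nabla f_j(UV_j^\top)=\mathcal A_j^*(s_j)$. We also use the linear maps
$$T_j\xi=\mathcal A_j(\xi_0V_j^\top+U\xi_j^\top),\qquad B_j\xi=[E_j\xi_j;\ E_j^\top\xi_0]_j .$$
The map $B_j$ is symmetric. Regarded as a function of $x$, the local objective satisfies
$$\nabla g_j=T_j^\top s_j=[E_jV_j;\ E_j^\top U]_j,\qquad H_j:=\nabla^2g_j=T_j^\top C_jT_j+B_j.\tag{II.3}$$

## III. Main Results

### A. Landscape for Arbitrary Measurements

A sum of Hessians can be positive semidefinite while some of its terms are not. A node could then be held at a saddle of its own objective by the other nodes. The following notion records how the local Hessians overlap.

**Definition III.1.** A *relation* at $x$ is a tuple of directions $(\zeta^1,\dots,\zeta^J)$ with $\sum_jH_j\zeta^j=0$.

**Lemma III.1.** The critical points of $G$ are the consensus points with $\nabla g_j=0$ for every $j$. At an SOCP of $G$, the following hold, with $H=\sum_jH_j$.

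(i) $H\succeq0$, and $\langle\xi,H\xi\rangle=0$ implies $H_j\xi=0$ for every $j$.

(ii) Suppose a node $k$ and a direction $\nu$ satisfy $\langle H_k\nu,\zeta^k\rangle=0$ for every relation. Then $\langle\nu,H_k\nu\rangle\ge0$, with equality only if $H_k\nu=0$.

*Proof.* As observed in [2],
$$\sum_j\big(\langle\nabla_{U^j}G,U^j\rangle-\langle\nabla_{V_j}G,V_j\rangle\big)=2P.\tag{III.1}$$
So critical points are consensus points. There $\nabla P=0$, and the gradient of $G$ in $(U^j,V_j)$ is that of $g_j$.

For (i), lift $\xi$ to a direction $\hat\xi$ that moves every copy of $U$ by $\xi_0$. The Hessian of $P$ annihilates $\hat\xi$. Hence the $(U^j,V_j)$ component of $\nabla^2G\,\hat\xi$ consists of slots $0$ and $j$ of $H_j\xi$, and $\langle\hat\xi,\nabla^2G\,\hat\xi\rangle=\langle\xi,H\xi\rangle$. This number is nonnegative. If it vanishes, then $\nabla^2G\,\hat\xi=0$, because $\nabla^2G\succeq0$.

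For (ii), the range of $\xi\mapsto(H_j\xi)_j$ is the orthogonal complement of the space of relations. So some $\xi$ has $H_k\xi=H_k\nu$ and $H_j\xi=0$ for $j\ne k$. Then $\langle\xi,H\xi\rangle=\langle\nu,H_k\nu\rangle$, and (i) applies. ∎

The equations $\nabla g_1=\cdots=\nabla g_J=0$ are overdetermined. We use the following form of Sard's theorem, which needs no transversality hypothesis.

**Lemma III.2.** Let $\Theta$ be an open subset of a Euclidean space, and let $\Gamma:\Theta\times\mathbb R^N\to\mathbb R^q$ be $C^\infty$. For almost every $\theta$, every solution $x$ of $\Gamma(\theta,x)=0$ satisfies
$$\operatorname{range}\partial_\theta\Gamma(\theta,x)\subseteq\operatorname{range}\partial_x\Gamma(\theta,x).$$

*Proof.* For $I\subseteq\{1,\dots,q\}$, let $\mathcal M_I$ be the set where the components $\Gamma_i$, $i\in I$, vanish and have independent differentials. It is a smooth manifold. By Sard's theorem, almost every $\theta$ is a regular value of all the finitely many projections $\mathcal M_I\to\Theta$.

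Fix such a $\theta$ and a solution $x$. Choose $I$ to index a basis of the span of the differentials $d\Gamma_i(\theta,x)$. The tangent space of $\mathcal M_I$ at $(\theta,x)$ is then $\ker d\Gamma$. It projects onto the parameter space, which is the claim. ∎

**Theorem III.1.** Fix any $\mathcal A_j$, $y_j$ and $\psi_j$ as in (II.1). For almost every $(M_1,\dots,M_J)$, a point is an SOCP of $G$ if and only if it is a consensus point and $(U,V_j)$ is an SOCP of $g_j$ for every $j$.

*Proof.* The "if" part holds because $P$ is convex and is minimized at consensus points. For the converse, take weighting matrices for which Lemma III.2 holds with $\Gamma=(\nabla g_j)_j$, and let $x$ be an SOCP of $G$. Put $\mathcal I=\{j:e_j\ne0\}$. For $j\notin\mathcal I$ we have $B_j=0$, so $H_j\succeq0$. It remains to treat $j\in\mathcal I$.

**Step 1: Each node in $\mathcal I$ can be perturbed separately.**

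For $j\in\mathcal I$, vary $M_j$ in the direction $M_je_jc^\top$, where $c\in\mathbb R^{p_j}$. The resulting variation of $s_j$ is
$$\dot s_j=\kappa c+\langle c,e_j\rangle C_je_j,\qquad \kappa=\langle M_je_j,\nabla\psi_j(M_je_j)\rangle\ge\psi_j(M_je_j)>0 .$$
If $\dot s_j=0$, pairing with $e_j$ gives $\langle c,e_j\rangle=0$, and then $c=0$. So $c\mapsto\dot s_j$ is a bijection. By (II.3) and Lemma III.2, for any vectors $a_j\in\mathbb R^{p_j}$ there is a direction $\xi$ with
$$H_j\xi=T_j^\top a_j\quad(j\in\mathcal I),\qquad H_j\xi=0\quad(j\notin\mathcal I).\tag{III.2}$$

**Step 2: Every relation has $H_j\zeta^j=0$ for $j\in\mathcal I$.**

Pairing a relation with (III.2) gives $\sum_{j\in\mathcal I}\langle a_j,T_j\zeta^j\rangle=0$ for all choices of the $a_j$. Hence
$$T_j\zeta^j=0,\qquad H_j\zeta^j=B_j\zeta^j\qquad(j\in\mathcal I).$$
Since $V_j$ is private to node $j$, only $H_j\zeta^j$ contributes to slot $j$ of the relation. Therefore
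$$E_j^\top\zeta_0^j=0\qquad(j\in\mathcal I).\tag{III.3}$$

Define a single direction $\zeta$ by $\zeta_j=\zeta_j^j$ for $j\in\mathcal I$, with slot $0$ and all other slots zero. For $j\notin\mathcal I$ we have $H_j\zeta=0$. For $j\in\mathcal I$, (III.3) gives $B_j\zeta=B_j\zeta^j$, so
$$H_j\zeta=T_j^\top C_jT_j\zeta+H_j\zeta^j .$$
Take $\xi$ from (III.2) with $a_j=C_jT_j\zeta$, and set $\chi=\zeta-\xi$. Then $H_j\chi=H_j\zeta^j$ for $j\in\mathcal I$, and $H_j\chi=0$ otherwise. By the symmetry of $H_j$ and (III.3),
$$\langle\chi,H\chi\rangle=\sum_{j\in\mathcal I}\langle\zeta^j,H_j\zeta^j\rangle=2\sum_{j\in\mathcal I}\langle E_j^\top\zeta_0^j,\zeta_j^j\rangle=0 .$$
Lemma III.1(i) now gives $H_j\zeta^j=H_j\chi=0$ for $j\in\mathcal I$.

**Step 3: Conclusion.**

Let $k\in\mathcal I$. By Step 2, $\langle H_k\nu,\zeta^k\rangle=0$ for every direction $\nu$ and every relation. Lemma III.1(ii) gives $H_k\succeq0$. ∎

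To apply the theorem, we recall the argument for rank-deficient factors from [13] and [1]. At an SOCP of $g_j$,
$$E_j\ne0\quad\Longrightarrow\quad\operatorname{rank}U=\operatorname{rank}V_j=r<\min\{n,m_j\}.\tag{III.4}$$
Indeed, suppose $V_jb=0$ with $b\ne0$. For every $z$, the direction $\nu=[zb^\top;0]_j$ has $\langle\nu,H_j\nu\rangle=0$. So $H_j\nu=[0;E_j^\top zb^\top]_j$ vanishes, and $E_j=0$. The case $Ub=0$ is symmetric. The strict inequality follows from $E_jV_j=0$ and $E_j^\top U=0$.

**Corollary III.1.** Suppose $m_j\le r$ for all $j$. For any operators and data, and almost every $(M_j)$, the function $G$ is benign. Its SOCPs are exactly the consensus points at which every $UV_j^\top$ is an unconstrained minimizer of $f_j$.

*Proof.* Theorem III.1 and (III.4) give $E_j=0$ at any SOCP, and each $f_j$ is convex. Conversely, such a point minimizes every term of (II.2). ∎

In this setting, if no matrix of rank at most $r$ minimizes all the $f_j$, then $G$ has no local minimum at all.

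### B. Landscape of Distributed Matrix Sensing

We now allow blocks of any size, and take the unweighted costs
$$f_j(X_j)=\tfrac12\|\mathcal A_j(X_j-X_j^\star)\|^2 .$$

**Definition III.2.** Node $j$ is *informative* if $X_j^\star\ne0$ and $p_j>rm_j$.

The number $rm_j$ counts the entries of $V_j$. It does not depend on $n$.

**Theorem III.2.** Fix any $X^\star$ of rank at most $r$, and suppose that at least two nodes are informative. For almost every $(\mathcal A_1,\dots,\mathcal A_J)$, every SOCP of $G$ has $G=0$. In particular, $G$ is benign with probability one for independent Gaussian measurements.

*Proof.* Apply Lemma III.2 to $\Gamma=(\nabla g_j)_j$, with the operators as parameters. Their variations include $\dot{\mathcal A}_j=\dot M_j\mathcal A_j$, so (III.2) holds for almost all operators. This was the only use of genericity in Theorem III.1, so its conclusion holds here.

Write $X_j=UV_j^\top$ and $\Delta_j=X_j-X_j^\star$. Since $\langle E_j,\Delta_j\rangle=\|e_j\|^2$, we have $E_j\ne0$ exactly when $e_j\ne0$. Suppose an SOCP has $e_k\ne0$, and choose an informative node $i\ne k$. By (III.4), $n>r$ and $X_k$ has rank $r$. The columns of $X_i$ therefore lie in the column space of $X_k$.

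Put $d_j=r(n+m_j-r)$. The pairs $(X_k,X_i)$ with these properties form a set of dimension $d_k+rm_i$. We fix such a pair and count the conditions it imposes on $(\mathcal A_k,\mathcal A_i)$.

The map $\mathcal A_k\mapsto E_k=\mathcal A_k^*\mathcal A_k(\Delta_k)$ is a submersion wherever $e_k\ne0$. To see this, note that the variation $\dot{\mathcal A}_k=e_k\langle N,\cdot\rangle$ gives
$$\dot E_k=\|e_k\|^2N+\langle N,\Delta_k\rangle E_k .$$
If this vanishes, pairing with $\Delta_k$ gives $\langle N,\Delta_k\rangle=0$, and then $N=0$. So $N\mapsto\dot E_k$ is a bijection.

Criticality of $g_k$ says that $E_k$ is orthogonal to the tangent space of the rank-$r$ matrices at $X_k$. It therefore has codimension $d_k$ in $\mathcal A_k$. There are three cases for node $i$.

**Case 1: $e_i\ne0$.** By (III.4), $X_i$ has rank $r$. The same argument gives a further codimension $d_i>rm_i$ in $\mathcal A_i$.

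**Case 2: $e_i=0$ and $X_i\ne X_i^\star$.** The equation $\mathcal A_i(\Delta_i)=0$ gives a further codimension $p_i>rm_i$.

**Case 3: $X_i=X_i^\star$.** The column space of $X_k$ must contain a fixed nonzero vector. Since $n>r$, these pairs form a set of dimension less than $d_k$.

In each case the total codimension exceeds the dimension of the set of pairs. The semialgebraic set of admissible $(X_k,X_i,\mathcal A_k,\mathcal A_i)$ thus has smaller dimension than the space of $(\mathcal A_k,\mathcal A_i)$. Its projection to that space is null. A finite union over $k$ and $i$ completes the proof. ∎

**Corollary III.2.** Suppose $X^\star$ and all its blocks have rank $r$. Suppose $p_j\ge rm_j$ for all $j$, with strict inequality for at least two nodes, and
$$\sum_jp_j\ge r(n+m-r)+1 .$$
Then, for almost all operators, every SOCP of $G$ is a consensus point with $UV^\top=X^\star$.

*Proof.* By Theorem III.2, $X=UV^\top$ fits all measurements. A fixed matrix that differs from $X^\star$ in every block fits them only on a set of operators of codimension $\sum_jp_j$. The matrices of rank at most $r$ form a set of dimension $r(n+m-r)$. So, for almost all operators, no such matrix fits.

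Hence $X_j=X_j^\star$ for some $j$, and $X$ has the column space of $X^\star$. For each $i$, the blocks with columns in that space form a fixed subspace of dimension $rm_i\le p_i$. Almost every $\mathcal A_i$ is injective on it, so $X_i=X_i^\star$. ∎

By comparison, the hypothesis of [1] forbids nonzero matrices of rank at most $4r$ in $\ker\mathcal A_j$. This forces $p_j\ge n\min\{4r,m_j\}$ at every node. For the dimensions simulated in [1], namely $J=5$, $n=50$ and $m_j=r=5$, that hypothesis needs at least 1250 measurements in total. Corollary III.2 needs 351.

### C. Landscape of Distributed Matrix Completion

Let $\Omega$ be any set of observed positions, and let $\Omega_j$ be its part in block $j$. Consider
$$f_j(X_j)=\tfrac12\sum_{(a,c)\in\Omega_j}\omega_{ac}(X_{ac}-X^\star_{ac})^2,\qquad X^\star=U^\star V^{\star\top},\quad \omega_{ac}>0 .$$
These costs have diagonal weighting matrices, which form a null set in Theorem III.1. We use genericity of $X^\star$ to make up for this.

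**Theorem III.3.** Every SOCP of $G$ has $G=0$ in each of the following settings.

(a) No node observes more than $r$ entries of any one row, the factors $U^\star,V^\star$ have $r$ columns, and $(U^\star,V^\star,\omega)$ lies outside a null set.

(b) Each node holds one column, all $\omega_{ac}=1$, the factors $U^\star,V^\star$ have $r^\star$ columns with $1\le r^\star\le r$, and $(U^\star,V^\star)$ lies outside a null set.

*Proof.* Write $x^\star=(U^\star,V^\star)$. We must show that $E_j=0$ for all $j$ at any SOCP $x$.

**Setting (a).**

For $S\subseteq\Omega$, let $\Psi_S(x)$ list the entries of $UV^\top$ in $S$. For almost every $x^\star$, and for all $S$ and $x$,
$$\Psi_S(x)=\Psi_S(x^\star)\quad\Longrightarrow\quad\operatorname{range}d\Psi_S(x)=\operatorname{range}d\Psi_S(x^\star).\tag{III.5}$$
The inclusion $\supseteq$ is Lemma III.2 applied to $\Psi_S(x)-\Psi_S(x^\star)$. Equality follows because the polynomial matrix $d\Psi_S$ has its maximal rank almost everywhere. This fact is familiar from rigidity theory [16].

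Exclude also the null set of Lemma III.2 for $\Gamma=(\nabla g_j)_j$ with parameters $(x^\star,\omega)$. Let $S$ be the set of entries that $x$ fits exactly. Stack the $e_j$, $s_j$, $T_j$ into $e$, $s$, $T$. A variation of the parameters changes $s=\omega\circ e$ by
$$\dot s=\dot\omega\circ e-\omega\circ d\Psi_\Omega(x^\star)\dot x^\star ,$$
where $\circ$ is the entrywise product.

Given any direction $\zeta$, we can arrange $\dot s=\omega\circ T\zeta$. First choose $\dot x^\star$ by (III.5) to match the entries in $S$. Then choose $\dot\omega$ to match the others, where $e$ is nonzero. Lemma III.2 yields $\xi$ with $H_j\xi=T_j^\top C_jT_j\zeta$ for all $j$. Setting $\chi=\zeta-\xi$, we obtain:
$$\text{for every }\zeta\text{ there is }\chi\text{ with }H_j\chi=B_j\zeta\text{ for all }j.\tag{III.6}$$

Let $(\zeta^j)_j$ be a relation. Pairing it with (III.6) gives $\sum_j\langle\zeta^j,B_j\zeta\rangle=0$ for all $\zeta$. Hence $\sum_jB_j\zeta^j=0$, and slot $j$ of this identity reads $E_j^\top\zeta_0^j=0$.

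The direction $\zeta=(0,\zeta_1^1,\dots,\zeta_J^J)$ therefore has $B_j\zeta=B_j\zeta^j$ for all $j$. The corresponding $\chi$ in (III.6) satisfies $H\chi=\sum_jB_j\zeta^j=0$. By Lemma III.1(i),
$$B_j\zeta^j=H_j\chi=0\quad\text{for every relation and every }j.\tag{III.7}$$

Suppose now that row $a$ of some $E_k$ is nonzero. Consider the rows of $V_k$ indexed by the columns that node $k$ observes in row $a$. There are at most $r$ of them, and $E_kV_k=0$ makes them linearly dependent. So some nonzero $b\in\mathbb R^r$ is orthogonal to all of them.

Let $\delta_a\in\mathbb R^n$ be the $a$th coordinate vector, and put $\nu=[\delta_ab^\top;0]_k$. Then $T_k\nu=0$, so
$$H_k\nu=B_k\nu=[0;\ E_k^\top\delta_ab^\top]_k\ne0,\qquad\langle\nu,H_k\nu\rangle=0 .$$
By (III.7), $\langle H_k\nu,\zeta^k\rangle=\langle\nu,B_k\zeta^k\rangle=0$ for every relation. This contradicts Lemma III.1(ii).

**Setting (b).**

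We may assume that $X^\star$ has no zero entry, and that Lemma III.2 holds for $\Gamma=(\nabla g_j)_j$ with parameter $x^\star$. Let $\mathcal I=\{j:E_j\ne0\}$. Here $E_j$ is a column and $V_j$ is a row, so $E_jV_j=0$ forces $V_j=0$ for $j\in\mathcal I$.

For a diagonal matrix $D$, vary $U^\star$ in the direction $DU^\star$. Lemma III.2 gives $\xi$ with $H_j\xi=-T_j^\top\mathcal A_j(DX_j^\star)$ for all $j$. Put $\chi=\xi+(DU,0,\dots,0)$. Row scaling commutes with sampling, so (II.3) gives
$$H_j\chi=[DE_jV_j;\ 2E_j^\top DU]_j=[0;\ 2E_j^\top DU]_j .$$

For $j\in\mathcal I$ we have $V_j=0$, so slot $0$ of $H_j\chi$ also equals $E_j\chi_j$. Hence $\chi_j=0$ for these nodes. It follows that $\langle\chi,H\chi\rangle=0$, and Lemma III.1(i) gives $E_j^\top DU=0$ for every diagonal $D$.

Suppose $k\in\mathcal I$. Since $V_k=0$ and $X^\star$ has no zero entry, $E_k$ is nonzero in every row that node $k$ observes. All those rows of $U$ therefore vanish. For a nonzero row vector $b^\top$, the direction $\nu=[0;b^\top]_k$ then has $T_k\nu=0$ and $\langle\nu,H\nu\rangle=0$. But $H_k\nu=[E_kb^\top;0]_k\ne0$, contradicting Lemma III.1(i). ∎

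No lower bound on $|\Omega|$ and no incoherence is needed. Whenever the observations determine $X^\star$ among matrices of rank at most $r$, every SOCP recovers $X^\star$.

### D. Consequences for Local Search

**Corollary III.3.** In the settings of Theorems III.2 and III.3, gradient flow on $G$ from almost every initial point is either unbounded or converges to a consensus point that fits all the data.

This follows from two standard facts about the polynomial $G$. A bounded gradient trajectory of an analytic function converges to a critical point [17]. The trajectories that converge to strict saddles start from a null set, by the center-stable manifold argument of [18] applied to the time-one map.

The unbounded alternative cannot be removed (Example IV.4). By (III.1), along the flow,
$$\frac{d}{dt}\sum_j\big(\|V_j\|_F^2-\|U^j\|_F^2\big)=4P .$$
Persistent disagreement therefore unbalances the factors, which prevents the flow from settling at a compromise between the nodes.

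Nor should one expect an efficient algorithm for all the instances covered here. For a completion instance with one column per node and generic $M_j$, Corollary III.1 says that $G$ has a local minimum exactly when a completion of rank at most $r$ exists. Deciding the latter is NP-hard for $r=3$ [19]. A benign distributed landscape is thus not, by itself, evidence that recovery is tractable.

## IV. Examples and Sharpness

Below, a local minimum is *nondegenerate* if its Hessian on the manifold of rank-$r$ matrices is positive definite. By the implicit function theorem, such a minimum persists under small changes of the truth, the weights and the operators.

**Example IV.1 (Unweighted centralized completion is not benign).** Let $r=1$, and let $X^\star$ be the $8\times8$ all-ones matrix, viewed as four $4\times4$ blocks. Observe both diagonal blocks and the diagonals of the other two. Put $u=v=\sqrt{3/5}\,(\mathbf 1_4;-\mathbf 1_4)$.

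The problem and this point are invariant under applying one permutation within all blocks. So the gradient is block-constant, and the Hessian splits between block-constant directions and directions with zero mean on each block. On block-constant vectors, the objective is four times that of Example I.1 with $\omega=4$. On zero-mean directions, the Hessian is at least
$$\big(\tfrac{12}5-\tfrac85\big)\big(\|\dot u\|^2+\|\dot v\|^2\big).$$
Thus $uv^\top$ is a nondegenerate spurious minimum, and it persists for an open set of rank-one truths. By Theorem III.3(b), distributing the columns makes almost all of these instances benign.

**Example IV.2 (The counts are optimal).** Let $n=r+1$. Node 1 fully observes the block $X_1^\star=\operatorname{diag}(\mathbf 1_2\mathbf 1_2^\top,\,4I_{r-1})$, with weight 4 on entries $(1,1)$ and $(2,2)$ and weight 1 elsewhere. Each other node holds one column in the same column space and observes only its first entry.

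Let $Y_0$ be the spurious minimum of Example I.1 for $\omega=4$. Rank-$r$ matrices near $\operatorname{diag}(Y_0,4I)$ have the form
$$\begin{bmatrix}Y+BD^{-1}C&B\\C&D\end{bmatrix},\qquad\operatorname{rank}Y=1 .$$
With $f$ as in that example, the cost of node 1 is, up to third-order terms,
$$f(Y)+\tfrac14\langle\nabla f(Y_0),BC\rangle+\tfrac12\big(\|B\|_F^2+\|C\|_F^2+\|D-4I\|_F^2\big).$$
Since $\|\nabla f(Y_0)\|=16/5<4$, this is a nondegenerate local minimum with positive cost.

The first row of its factor $U$ is nonzero, so every other node can fit its entry. Every term of (II.2) is then locally minimal, and $G$ has a spurious local minimum. This persists on an open set of instances. Hence $r$ cannot be replaced by $r+1$ in Corollary III.1 or Theorem III.3(a), and one informative node does not suffice in Theorem III.2.

**Example IV.3 (Genericity is needed).** Let $r=1$, $X^\star=\operatorname{diag}(1,0)$ and $P=\|u^1-u^2\|^2$, with unit weights. Node 1 observes the first column, and node 2 observes entry $(1,2)$. Let $a,a'$ denote the first coordinates of $u^1,u^2$. Near the point $u^1=u^2=v=(0,3)^\top$,
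$$G-\tfrac12\ \ge\ -av_1+2v_1^2+2a'^2+(a-a')^2\ \ge\ -av_1+2v_1^2+\tfrac23a^2\ \ge\ 0 .$$
This point is a spurious local minimum of $G$, although it is a strict saddle of $g_1$. The exceptional sets in Theorems III.1 and III.3(b) can therefore be nonempty.

**Example IV.4 (Unbounded trajectories).** Distribute the cost of Example I.1, now with any $\omega\ge1$. The open set
$$\{G<(\omega+1)/2,\ \ v_1>0>v_2\}$$
contains the point $u^1=-u^2=\epsilon\mathbf 1$, $v_1=-v_2=1/\epsilon$ for small $\epsilon>0$. It is invariant under the flow, because $v_j=0$ costs $(\omega+1)/2$.

A bounded trajectory in this set would converge to a critical point with $v_1>0>v_2$. There both nodes would fit with a common $u$, forcing $v_1=v_2$. So all these trajectories are unbounded. This happens even when $\beta/\alpha=1$, and is not a cost of dropping restricted isometry.

## V. Conclusion

Under generic weighting, the second-order critical points of unregularized distributed low-rank recovery are those common to all the nodes. This yields benign landscapes for sensing with one measurement more than the degrees of freedom, and for completion with arbitrary sampling patterns, where the centralized problem can have spurious minima. We have not determined whether Theorem III.3(a) holds with unit weights. Turning these results into recovery guarantees for an algorithm also requires a separate argument that its iterates stay bounded.

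## References

[1] S. Li, Q. Li, Z. Zhu, G. Tang, and M. B. Wakin, "The global geometry of centralized and distributed low-rank matrix recovery without regularization," arXiv:2003.10981, 2020.

[2] Z. Zhu, Q. Li, X. Yang, G. Tang, and M. B. Wakin, "Distributed low-rank matrix factorization with exact consensus," *NeurIPS*, 2019. See also arXiv:1811.03129.

[3] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, 2003.

[4] S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Global optimality of local search for low rank matrix recovery," *NeurIPS*, 2016.

[5] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," *ICML*, 2017.

[6] R. Y. Zhang, S. Sojoudi, and J. Lavaei, "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery," *JMLR*, 2019.

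[7] H. Zhang, Y. Bi, and J. Lavaei, "General low-rank matrix optimization: Geometric analysis and sharper bounds," *NeurIPS*, 2021.

[8] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381, 2026.

[9] A. D. McRae, "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements," arXiv:2609.06146, 2026.

[10] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," *NeurIPS*, 2016.

[11] B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," *AISTATS*, 2022.

[12] S. Li, Z. Zhu, and Q. Li, "Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization," arXiv:2606.28307, 2026.

[13] M. Nouiehed and M. Razaviyayn, "Learning deep models: Critical points and local openness," arXiv:1803.02968, 2018.

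[14] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, 2020.

[15] N. Srebro and T. Jaakkola, "Weighted low-rank approximations," *ICML*, 2003.

[16] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, 2005.

[17] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.

[19] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, 1996.
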